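# Secure Broadcasting When the Messages Depend on the Side-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-user discrete memoryless broadcast channel with mutually confidential messages and noncausal side-information at the sender, when the messages may depend on the side-information in a way unknown to the code designer. A message is called confidential if its replacement by zeros cannot be detected from the other receiver's output, even by someone who knows both messages. We consider codes with a public random seed, which must work for every form of dependence, and seedless codes, which must work for any prescribed family of $2^{2^{o(N)}}$ forms at block length $N$. For both, we derive single-letter inner and outer bounds and show that they coincide for every deterministic channel. The capacity region involves an information bottleneck evaluated at the sum rate, and it need not be convex. On every channel, noisy or not, dependence costs at most a factor of two for one message and a factor of three for two messages of equal rate. Both factors are attained.

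## I. Introduction

A sender who knows the state of a broadcast channel (BC) in advance can use it in two ways. It can precode against the state. It can also use the state as a secret key, since the two receivers observe the state differently. Nagananda, Murthy and Kishore [1] posed the problem in which both uses matter: two messages are broadcast with noncausal side-information, and each must be concealed from the receiver that does not want it.

That model takes the messages to be independent of the state. But the state is available before transmission, so it may also be available when the messages are written. A message may, for instance, be a report on the interference that the sender has measured. The message then depends on its own key. With two receivers there is a further danger, because the message delivered to one receiver may describe the key that protects the other. We ask which rates remain confidential under such dependence.

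### A. Our contribution

We work with finite alphabets and the two classes of codes described in the abstract.

1. We give inner and outer bounds for every channel (Theorem 1). In both, each receiver is in effect handed the most damaging description of the state that has rate $R_1+R_2$.
2. We obtain the capacity region of every deterministic state-dependent BC, and the one-message capacity of two classes of noisy channels (Theorem 2). An example shows that time-sharing can fail.
3. We bound the loss relative to the capacity region of the model in [1], on every channel (Theorem 3). The bound is sharp.

We do not determine, in general, whether a single seedless code can attain these rates for all forms of dependence at once. Note 2 gives a case where it can.

### B. Related work

Steinberg and Shamai [4] combined the codes of Marton [2] and of Gel'fand and Pinsker [3] for the BC with state. Lapidoth and Wang [5] found the capacity region in the semideterministic case. Without state, Liu et al. [6] gave bounds for two confidential messages, and Goldfeld, Kramer and Permuter [7] solved the semideterministic case.

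Wiretap channels with state are treated in [8]–[10]. The codes of Goldfeld, Cuff and Permuter [10] are secure for every message distribution, but the message is still drawn independently of the state.

In cryptography, Black, Rogaway and Shrimpton [11] introduced key-dependent messages. We borrow their comparison with an all-zero message, and additionally show the messages to the distinguisher. Hofheinz and Unruh [12] protect a bounded number of such messages by hashing a longer key, and the idea of treating messages as key leakage is present there. Santoso and Oohama [13] give sufficient conditions for the security of ciphers whose keys leak at a fixed rate, with messages independent of the keys. They use a strong converse for source coding with a helper, and our Lemma 2 is of that type, going back to [14]. To our knowledge, no secrecy capacity region was known for messages that depend arbitrarily on a channel state.

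We also use random binning in the form of [15], Ahlswede's elimination technique [16], and public seeds as in [17].

Section II gives the model, Section III the results, and Section IV the conclusions. The proofs are in the appendices.

## II. System Model & Preliminaries

Alphabets are finite, logarithms are binary, and boldface letters are sequences of length $N$. The receivers are $\mathrm D_i$, $i=1,2$, and $\bar i=3-i$. The state $\mathbf W$ is i.i.d. with law $p(w)>0$. The channel $p(y_1,y_2|x,w)$ is memoryless. We write $d(\cdot,\cdot)$ for the total variation distance between the laws of two random variables (RVs).

The messages are $M=(M_1,M_2)$, where $M_i\in\{0,1\}^{k_i}$ and $k_i=\lfloor NR_i\rfloor$. They are produced by a *rule*, which is any conditional distribution $F(m_1,m_2|\mathbf w)$.

A code consists of:

1. a finite-valued seed $S$, independent of $(\mathbf W,M)$ and known to all three terminals;
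2. a stochastic encoder $\phi(\mathbf x|m_1,m_2,\mathbf w,s)$;
3. decoders $g_i(\mathbf y_i,s)$.

The code is *seedless* if $S$ is constant. Seedless codes are the codes of [1].

Let $\mathbf Y_2^\circ$ be the output at $\mathrm D_2$ when $M$ is drawn from $F$ but the encoder is given $(0,M_2)$. Define $\mathbf Y_1^\circ$ likewise with $(M_1,0)$. Reliability and confidentiality are measured together by

$$\Delta(F)=\sum_{i=1}^2\Big\{\Pr[g_i(\mathbf Y_i,S)\ne M_i]+d\big((S,M,\mathbf Y_i),(S,M,\mathbf Y_i^\circ)\big)\Big\}. \tag{1}$$

If $\Delta(F)$ is small, $\mathrm D_2$ can guess any function of the messages only about as well as if $M_1$ had never been given to the encoder. We cannot demand that $M_1$ be independent of $\mathbf Y_2$, since $M_1$ may be a part of the state that $\mathrm D_2$ sees anyway. For independent uniform messages that are independent of $\mathbf W$, the condition $\Delta\to0$ implies the weak secrecy of [1].

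We define three regions, each as the closure of a set of nonnegative rate pairs.

- $\mathfrak C$: there are codes with $\sup_F\Delta(F)\to0$ as $N\to\infty$, the supremum being over all rules.
- $\mathfrak C'$: for every sequence of families $\mathcal F_N$ of $2^{2^{o(N)}}$ rules, there are seedless codes with $\max_{F\in\mathcal F_N}\Delta(F)\to0$.
- $\mathfrak C_0$: there are seedless codes with vanishing error probability and $I(M_i;\mathbf Y_{\bar i})=o(N)$, when $M$ is uniform and independent of $\mathbf W$. This is the capacity region of the model in [1].

In the second definition, $\mathcal F_N$ may be the set of all Boolean circuits of size $2^{\sqrt N}$. The rule may be picked from the family with full knowledge of the code.

A *test channel* is a conditional law $\tau(t|w)$ on an alphabet $\mathcal T$ of size $|\mathcal W|+2$. Its output $T$ is always taken to be conditionally independent of the other single-letter RVs given $W$.

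## III. Main Result & Discussion

### A. Bounds and the capacity region

For a law $p(w)p(u)p(v_1,v_2,x|u,w)p(y_1,y_2|x,w)$ and $L\ge0$, put

$$\Psi_i(L)=\max_\tau\big\{I(V_i;V_{\bar i},Y_{\bar i},T|U):\ I(T;W|U,V_{\bar i},Y_{\bar i})\le L\big\}.$$

Let $\mathfrak R_{\rm in}$ be the union, over these laws, of the nonnegative pairs satisfying

$$R_i\le I(V_i;Y_i|U)-\max\big\{I(V_i;W|U),\ \Psi_i(R_1+R_2)\big\},\quad i=1,2, \tag{2}$$

$$R_1+R_2\le I(V_1;Y_1|U)+I(V_2;Y_2|U)-I(V_1;V_2|U)-I(V_1,V_2;W|U). \tag{3}$$

For an input law $p(x|w)$, put

$$\Phi_i(L)=\min_\tau\big\{I(W,X;Y_i|Y_{\bar i},T):\ I(T;W|Y_{\bar i})\le L\big\}.$$

Let $\mathfrak R_{\rm out}$ be the union, over input laws, of the nonnegative pairs satisfying, for $i=1,2$,

$$R_i\le I(X;Y_i|W),\qquad R_1+R_2\le I(X;Y_1,Y_2|W), \tag{4}$$

$$R_i\le\Phi_i(R_1+R_2). \tag{5}$$

No convex hull is taken in either region.

**Theorem 1.** *For every channel,* $\ \mathfrak R_{\rm in}\subseteq\mathfrak C\subseteq\mathfrak C'\subseteq\mathfrak R_{\rm out}$.

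The three inclusions are proved in Appendices A, B and C.

**Theorem 2.** *(a) If $Y_1$ and $Y_2$ are functions of $(X,W)$, then $\mathfrak C=\mathfrak C'$. This region is the union over $p(x|w)$ of the nonnegative pairs satisfying, for $i=1,2$,*

$$R_i\le H(Y_i|W),\qquad R_1+R_2\le H(Y_1,Y_2|W), \tag{6}$$

$$R_i\le\min_\tau\big\{H(Y_i|Y_{\bar i},T):\ I(T;W|Y_{\bar i})\le R_1+R_2\big\}. \tag{7}$$

*(b) Suppose that either (i) $Y_1$ is a function of $(X,W)$, or (ii) $W$ is a function of $Y_1$ and $(X,W)\to Y_1\to Y_2$ is a Markov chain for every input law. Then $(R,0)$ belongs to $\mathfrak C$, and likewise to $\mathfrak C'$, if and only if $R\le\min\{I(X;Y_1|W),\Phi_1(R)\}$ for some $p(x|w)$.*

The minimum in (7) is a conditional form of the Witsenhausen–Wyner function [18], also known as the information bottleneck.

**Theorem 3.** *For any channel, let $(\rho_1,\rho_2)\in\mathfrak C_0$. Then $\mathfrak C$ contains $(\rho_1/2,0)$, $(0,\rho_2/2)$, and every nonnegative pair with*

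$$2R_1+R_2\le\rho_1,\qquad R_1+2R_2\le\rho_2. \tag{8}$$

*There is a channel, and a pair with $\rho_1=\rho_2>0$ in its region $\mathfrak C_0$, for which (8) describes $\mathfrak C$ and $\mathfrak C'$ exactly.*

Theorems 2 and 3 are proved in Appendix D.

### B. Discussion

Let $W=(K_1,K_2)$ consist of two independent uniform keys of $b\ge1$ bits each. The input $X=(X_0,X_1,X_2)$ has a public part $X_0$ of $c_0\ge2b$ bits and two private parts of $c$ bits each. The outputs are

$$Y_i=(X_0,X_i,K_i).$$

With independent messages, one-time pads achieve the square $[0,b+c]^2$.

We evaluate (7) at $L=R_1+R_2$. For any input law, let $T$ equal $K_1$ with probability $\min\{1,L/b\}$ and be an erasure otherwise. Then $I(T;W|Y_2)\le L$ and $H(Y_1|Y_2,T)\le c+[b-L]^+$.

Conversely, let $X$ be uniform and independent of $W$. Every test channel then satisfies

$$I(T;W|Y_2)=b-H(K_1|K_2,T),\qquad H(Y_1|Y_2,T)=c+H(K_1|K_2,T).$$

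Thus the minimum in (7) is exactly $c+[b-L]^+$, and (6) is redundant because $c_0\ge2b$. The capacity region is therefore $\max\{R_1,R_2\}\le c+[b-R_1-R_2]^+$, that is,

$$\mathfrak C=\mathfrak C'=[0,c]^2\ \cup\ \{R_1,R_2\ge0:\ 2R_1+R_2\le b+c,\ R_1+2R_2\le b+c\}. \tag{9}$$

For $b=3$ and $c=2$, this region contains $(5/2,0)$ and $(2,2)$, but not their midpoint $(9/4,1)$. **The capacity region is not convex.** Time-sharing fails because the message sent to $\mathrm D_2$ in one phase can describe the key used for $\mathrm D_1$ in the other.

*Note 1.* On deterministic channels the penalty needs both state and confidentiality. Without state, (7) becomes $R_i\le H(Y_i|Y_{\bar i})$, as for independent messages [7]. Without confidentiality, the proof in Appendix A achieves all of (6), again as for independent messages [5].

*Note 2.* In the example, the code of Appendix A can be run on $2b$ of the public bits. Its seed then has at most $\gamma N$ bits, where $\gamma$ depends only on $b$ and $c$. If $c_0\ge2b+\gamma$, the sender can draw the seed itself and send it on the remaining public bits. In that case (9) is also the capacity region for a single seedless code that must work for all rules.

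*Note 3.* Our proofs do not use the inner bound stated in [1], which needs a correction. Take $U$ and $W$ constant, and let $V_1=V_2=X=Y_1=Y_2$ be a uniform bit. That bound then admits $(1,0)$, although identical outputs allow no confidentiality. In (2), the term $I(V_1;V_2|U)$ is charged to each message through $\Psi_i$.

## IV. Conclusions

When confidential messages may depend on the side-information, they act as a leak of the state at their own sum rate. We made this exact for deterministic broadcast channels, for codes with a public seed and for seedless codes facing $2^{2^{o(N)}}$ rules. The resulting region can be nonconvex, and the largest possible loss factors over all channels are two for one message and three for equal rates. The region for general noisy channels remains open, as does the region for seedless codes facing all rules.

## Appendix A

This appendix proves $\mathfrak R_{\rm in}\subseteq\mathfrak C$.

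A *hash* is a random map into bit strings of a fixed length whose values are uniform and pairwise independent. We embed the domain in a binary field of size $2^{O(N)}$ and keep the first bits of $\alpha v+\alpha'$, with $\alpha,\alpha'$ independent and uniform. Such a hash is described by $O(N)$ bits. We need two lemmas, which are proved in Appendix E.

**Lemma 1.** *Let $B_1,B_2$ be independent hashes with $1/q_1$ and $1/q_2$ possible outputs. Fix outputs $o_1,o_2$ and put $\xi_i(v)=q_i^{-1}\mathbb 1\{B_i(v)=o_i\}$. For every law $\pi(v_1,v_2)$ and every $\eta>0$,*

$$\mathbb E\Big|\sum_{v_1,v_2}\pi(v_1,v_2)\xi_1(v_1)\xi_2(v_2)-1\Big|\le2\pi(\mathcal G^c)+\sqrt{3\eta},$$

*where $\mathcal G$ is the set on which $\pi(v_1)\le\eta q_1$, $\pi(v_2)\le\eta q_2$ and $\pi(v_1,v_2)\le\eta q_1q_2$. For a single hash, the same bound holds for $\sum_v\pi(v)\xi(v)$ with $\mathcal G=\{v:\pi(v)\le\eta q\}$.*

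**Lemma 2.** *Fix $p(v,z|w)$, $L\ge0$ and*

$$h<\min_\tau\{H(V|Z,T):\ I(T;W|Z)\le L\}.$$

*Let $J$ be jointly distributed with $\mathbf W$ and take at most $2^{NL}$ values. Given $(\mathbf W,J)$, let $(\mathbf V,\mathbf Z)$ have law $p^N(\cdot,\cdot|\mathbf W)$. Then $\Pr[P(\mathbf V|\mathbf Z,J)>2^{-Nh}]\to0$, uniformly in the choice of $J$.*

**Rates.** Take a pair satisfying (2)–(3) and multiply it by $\theta\in(0,1)$. It suffices to achieve the resulting pair $(R_1,R_2)$. Call $i$ *active* if $R_i>0$. Put

$$Z_i=(U,V_{\bar i},Y_{\bar i}),\qquad h_i=R_i+H(V_i|U,Y_i)+3\delta.$$

Since $\Psi_i$ is nondecreasing, for small $\delta>0$ every active $i$ satisfies

$$h_i<H(V_i|U,W), \tag{10}$$

$$h_i<\min_\tau\{H(V_i|Z_i,T):\ I(T;W|Z_i)\le R_1+R_2\}. \tag{11}$$

If both indices are active, we also have

$$h_1+h_2<H(V_1,V_2|U,W). \tag{12}$$

For active $i$, let $l_i=\lceil N(H(V_i|U,Y_i)+2\delta)\rceil$ and $q_i=2^{-k_i-l_i}$. With $\eta=2^{-N\delta/2}$, we have $\eta q_i\ge2^{-Nh_i}$ for large $N$.

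**Code construction.** The seed consists of an i.i.d. sequence $\mathbf U$ and, for each active $i$, an independent hash $B_i:\mathcal V_i^N\to\{0,1\}^{k_i+l_i}$. Put

$$\xi_i(m,\mathbf v)=q_i^{-1}\mathbb 1\{B_i(\mathbf v)=(m,0^{l_i})\}$$

for active $i$, and $\xi_i\equiv1$ otherwise.

On input $(m_1,m_2,\mathbf w)$, the encoder draws $(\mathbf v_1,\mathbf v_2,\mathbf x)$ with probability

$$\frac1\Sigma\,p^N(\mathbf v_1,\mathbf v_2,\mathbf x|\mathbf u,\mathbf w)\,\xi_1(m_1,\mathbf v_1)\,\xi_2(m_2,\mathbf v_2),$$

where $\Sigma$ is the normalizing constant. It sends $\mathbf x$. If $\Sigma=0$, it uses a fixed triple.

An active receiver looks for a unique $\mathbf v$ such that $B_i(\mathbf v)$ ends in $0^{l_i}$ and

$$p^N(\mathbf v|\mathbf u,\mathbf y_i)\ge2^{-N(H(V_i|U,Y_i)+\delta)}. \tag{13}$$

It outputs the first $k_i$ bits of $B_i(\mathbf v)$.

**A reference law.** Fix a rule $F$. All estimates below are uniform in $F$. Let $P$ be the law under which:

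- $(\mathbf W,M)$ follows $F$;
- given $(\mathbf W,M)$, the sequences $(\mathbf U,\mathbf V_1,\mathbf V_2,\mathbf X,\mathbf Y_1,\mathbf Y_2)$ are generated memorylessly from $\mathbf W$;
- the hashes are independent of all these RVs.

Suppose the encoder is given $(M_1',M_2')$, which is one of $(M_1,M_2)$, $(0,M_2)$ and $(M_1,0)$. The true joint law is then at $\ell_1$ distance at most $\mathbb E|\Sigma-1|$ from

$$\Lambda=P\cdot\xi_1(M_1',\mathbf V_1)\,\xi_2(M_2',\mathbf V_2).$$

Apply Lemma 1 conditionally on $(M,\mathbf U,\mathbf W)$, with $\pi=p^N(\mathbf v_1,\mathbf v_2|\mathbf U,\mathbf W)$. Use its single-hash form if only one index is active. By (10), (12) and the law of large numbers, $\mathbb E\,\pi(\mathcal G^c)\to0$. Hence $\mathbb E|\Sigma-1|\to0$, and we may calculate under $\Lambda$.

**Decoding error.** Take $M'=M$. Under $\Lambda$, the RVs other than the hashes have law $P$. Given those RVs, $B_i$ is conditioned only on $B_i(\mathbf V_i)=(M_i,0^{l_i})$.

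The sequence $\mathbf V_i$ satisfies (13) with probability tending to one. At most $2^{N(H(V_i|U,Y_i)+\delta)}$ other sequences satisfy (13). By pairwise independence, each of them has a hash ending in $0^{l_i}$ with probability $2^{-l_i}$. The error probability is thus at most $o(1)+2^{-N\delta}$.

**Confidentiality.** We treat $M_1$, assuming that index 1 is active, since otherwise there is nothing to hide. The marginal of $\Lambda$ on $(B_1,B_2,M,\mathbf Z_1)$ is the corresponding marginal of $P$ multiplied by

$$\xi_2(M_2,\mathbf V_2)\sum_{\mathbf v_1}P(\mathbf v_1|\mathbf Z_1,M)\,\xi_1(M_1',\mathbf v_1),\qquad M_1'\in\{M_1,0\}.$$

Replace the sum by 1. Since $\xi_2$ has mean one over $B_2$, Lemma 1 shows that the measure changes in $\ell_1$ by at most

$$2P\big[P(\mathbf V_1|\mathbf Z_1,M)>2^{-Nh_1}\big]+\sqrt{3\eta}.$$

This tends to zero by (11) and Lemma 2, with $J=M$ and $L=R_1+R_2$.

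The measure obtained after the replacement is the same for $M_1'=M_1$ and $M_1'=0$. Since $(S,M,\mathbf Y_2)$ is a function of $(B_1,B_2,M,\mathbf Z_1)$, the distance for $\mathrm D_2$ in (1) tends to zero. The argument for $M_2$ is symmetric. ∎

## Appendix B

This appendix proves $\mathfrak C\subseteq\mathfrak C'$. Let $(R_1,R_2)\ne(0,0)$ be achieved for all rules by codes with a seed. Fix $\theta\in(0,1)$ and families $\mathcal F_N$ of $2^{2^{o(N)}}$ rules at rates $\theta(R_1,R_2)$.

Let $\kappa$ be the least integer with $2^\kappa\ge N(N+\ln|\mathcal F_N|)$, and put

$$\ell=\big\lceil\kappa/\min\{R_i:R_i>0\}\big\rceil.$$

Then $\ell\to\infty$ and $\ell=o(N)$. Split the $N$ channel uses into two prefixes of length $\ell$ and a main block.

Fix $F\in\mathcal F_N$ and the states $\mathbf w'$ of the prefixes. After the messages are padded with zeros, $F(\cdot|\mathbf w',\cdot)$ is a rule for the main block at rates $(R_1,R_2)$, provided $N$ is large. There are at most $|\mathcal F_N||\mathcal W|^N$ such rules.

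For each of them, the main-block code has $\Delta=\mathbb E\Delta_S=o(1)$, where $\Delta_s\in[0,4]$ is the value of (1) with the seed fixed at $s$. Draw $2^\kappa$ independent seeds. By Hoeffding's inequality, the average of $\Delta_s$ over these seeds exceeds $\Delta+N^{-1/4}$ with probability at most $\exp(-2^\kappa/(8\sqrt N))$. A union bound gives one list of seeds for which the average is $o(1)$ for all the rules simultaneously.

The sender now privately draws a uniform index $G\in\{0,1\}^\kappa$ and uses the $G$th seed in the main block.

To convey $G$, take the code of length $\ell$ and fix a seed value for which its error probability is $o(1)$ under uniform messages independent of the state. If $R_i>0$, use this code in the $i$th prefix. Its message $i$ is $G$ padded with fresh uniform bits, and its other message is fresh and uniform. If $R_i=0$, send a constant in that prefix.

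Given $(\mathbf w',G)$, the prefix outputs are independent of $M$ and of the main block. Their law is unchanged when a message is replaced by zero. Revealing $(\mathbf w',G)$ cannot decrease the distances in (1). Hence $\Delta(F)$ for this seedless code is at most the prefix error probabilities plus the average of $\Delta_s$ over $(\mathbf w',G)$. Both are $o(1)$, uniformly over $\mathcal F_N$. ∎

## Appendix C

This appendix proves $\mathfrak C'\subseteq\mathfrak R_{\rm out}$. Let $(R_1,R_2)$ have the property that defines $\mathfrak C'$ before the closure is taken.

**The family of rules.** Let $F_0$ be the rule that makes $M$ uniform and independent of $\mathbf W$. The other rules are indexed by:

- a test channel $\tau$ whose entries are fractions with denominators at most $N$;
- an integer $0\le a\le N\log|\mathcal T|$;
- a realization of a hash $B=(B',B''):\mathcal T^N\to\{0,1\}^a\times\{0,1\}^{k_1+k_2}$.

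Such a rule draws $\mathbf T$ from $\tau^N(\cdot|\mathbf w)$ conditioned on $B'(\mathbf T)=0$, and outputs $M=B''(\mathbf T)$. If that condition has probability zero, it is ignored.

The family has $2^{O(N)}$ members. Fix seedless codes for which $\Delta\to0$ uniformly on it.

**The input law.** Under $F_0$, the joint type of $(\mathbf W,\mathbf X)$ is a random point of a compact simplex. Pass to a subsequence along which its law converges weakly, and choose a point in the support of the limit. By the law of large numbers, this point has the form $p(w)p(x|w)$. Each neighborhood of it contains the type with probability bounded away from zero for large $N$. We compute all single-letter quantities with this input law.

Fix a test channel $\tau$. Let $P_0$ be the law under $F_0$, with a memoryless output $\mathbf T$ of $\tau$ attached to $\mathbf W$. Given $(\mathbf W,\mathbf X)$, the empirical mean of any function of $(w,x,t,y_1,y_2)$ concentrates around a linear function of the joint type. This gives the following fact.

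(∗) For any finitely many such functions and any $\delta>0$, there is $\beta>0$ such that, with $P_0$-probability at least $\beta-o(1)$, all their empirical means are within $\delta$ of their single-letter expectations.

**A list bound.** Let $(A,C)$ be one of the pairs

$$(Y_i,\ W),\qquad((Y_1,Y_2),\ W),\qquad(Y_1,\ (Y_2,T)).$$

Let $M^*$ be the message, or pair of messages, decoded from $\mathbf A$, and let $g$ be its decoder. Put $I^*=I(W,X;A|C)$. Given $(M,\mathbf W,\mathbf X,\mathbf C)$, the sequence $\mathbf A$ has law $\prod_np(a_n|W_n,X_n,C_n)$.

Choose a strictly positive conditional law $Q(a|c)$ with

$$\mathbb E\log\frac{p(A|W,X,C)}{Q(A|C)}<I^*+\delta.$$

Let $\Gamma$ be the event that $\prod_n p(A_n|W_n,X_n,C_n)\le2^{N(I^*+2\delta)}Q^N(\mathbf A|\mathbf C)$. By (∗), $P_0[\Gamma]\ge\beta-o(1)$. Define

$$\mathcal L(\mathbf c)=\{m:\ Q^N(g^{-1}(m)|\mathbf c)\ge2^{-N(I^*+3\delta)}\}.$$

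This list has at most $2^{N(I^*+3\delta)}$ members. Summing over $\mathbf a\in g^{-1}(M^*)$ gives

$$P_0[\Gamma,\ g(\mathbf A)=M^*,\ M^*\notin\mathcal L(\mathbf C)]\le2^{-N\delta}. \tag{14}$$

The decoding error vanishes, so $P_0[M^*\in\mathcal L(\mathbf C)]\ge\beta-o(1)$.

When $C=W$, the message $M^*$ is uniform and independent of $\mathbf C$. Its rate is therefore at most $I^*+3\delta$. Letting $\delta\to0$ proves (4).

**The confidentiality bound.** Take $(A,C)=(Y_1,(Y_2,T))$. Suppose that a test channel $\tau$ with rational entries satisfies both

$$I(T;W|Y_2)<R_1+R_2\qquad\text{and}\qquad I^*=I(W,X;Y_1|Y_2,T)<R_1. \tag{15}$$

We derive a contradiction. Choose $\delta$ so that both gaps exceed $3\delta$. Choose a strictly positive $Q'(t|y_2)$ with $\mathbb E[-\log Q'(T|Y_2)]<H(T|Y_2)+\delta$, and put

$$\mathcal E(\mathbf y_2)=\{\mathbf t:\ Q'^N(\mathbf t|\mathbf y_2)\ge2^{-N(H(T|Y_2)+2\delta)}\}.$$

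Apply (∗) to the two logarithmic functions together, and use (14). For some $\beta>0$,

$$P_0[\mathbf T\in\mathcal E(\mathbf Y_2),\ M_1\in\mathcal L(\mathbf Y_2,\mathbf T)]\ge\beta-o(1). \tag{16}$$

Now use the rule indexed by $\tau$, by $a=\lfloor N[H(T|W)-\delta]^+\rfloor$, and by a random hash $B$. Compare the law of $(B,\mathbf W,\mathbf T)$ with a second law, in which $(\mathbf W,\mathbf T)$ is i.i.d. and $B$ is then conditioned on $B'(\mathbf T)=0$. If $a=0$, the two laws agree. Otherwise they are within $o(1)$, by Lemma 1 applied to $\pi=\tau^N(\cdot|\mathbf W)$ with $\eta=2^{-N\delta/2}$. We calculate under the second law.

Under this law, $M=B''(\mathbf T)$ is uniform and independent of $(\mathbf W,\mathbf T)$. Thus, in the real transmission, the RVs other than $B$ have law $P_0$. Whether or not $M_1$ is replaced by zero, given those RVs, the hash is conditioned only on $B(\mathbf T)=(0,M)$.

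Consider the test that accepts $(m,\mathbf y_2)$ if

$$\text{there is }\mathbf t\in\mathcal E(\mathbf y_2)\text{ with }B(\mathbf t)=(0,m)\text{ and }m_1\in\mathcal L(\mathbf y_2,\mathbf t).$$

By (16), it accepts $(M,\mathbf Y_2)$ with probability at least $\beta-o(1)$. It can accept $(M,\mathbf Y_2^\circ)$ in two ways.

1. *Through $\mathbf t=\mathbf T$.* The message $M_1$ is uniform and independent of $(\mathbf Y_2^\circ,\mathbf T)$. This case has probability at most $2^{N(I^*+3\delta)-k_1}\to0$.
2. *Through some $\mathbf t\ne\mathbf T$.* By pairwise independence and $H(T|W)=H(T|W,Y_2)$, this case has probability at most

$$2^{N(H(T|Y_2)+2\delta)-a-k_1-k_2}\le8\cdot2^{-N(R_1+R_2-I(T;W|Y_2)-3\delta)}\to0.$$

The advantage of the test, averaged over $B$, is therefore at least $\beta-o(1)$. Some fixed $B$ gives a rule in our family with $\Delta\ge\beta-o(1)$, which is a contradiction.

So no rational test channel satisfies (15). By continuity, no test channel does. The same holds with the receivers exchanged.

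**Boundary cases and closure.** If $R_1+R_2=0$, then (5) is trivial. Otherwise, suppose $I(T;W|Y_2)=R_1+R_2$. Mixing $\tau$ with a constant channel makes this inequality strict, because conditional mutual information is convex in $\tau$. Letting the mixing weight tend to zero gives $R_1\le I(W,X;Y_1|Y_2,T)$. This proves (5).

We have also shown that (5) is equivalent to the absence of a test channel satisfying (15) or its mirror image. That is a closed condition on $(R_1,R_2,p(x|w))$, and so is (4). The input laws form a compact set, so $\mathfrak R_{\rm out}$ is closed and contains $\mathfrak C'$. ∎

## Appendix D

This appendix deduces Theorems 2 and 3 from Theorem 1. Throughout, $U$ is constant.

**Proof of Theorem 2.** For (a), the bounds (4)–(5) are exactly (6)–(7). With $V_i=Y_i$, so are (2)–(3).

For (b), necessity follows from (4)–(5). For sufficiency, take $V_2$ constant. Take $V_1=Y_1$ in case (i) and $V_1=(W,X)$ in case (ii). In both cases,

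$$I(V_1;Y_1)-I(V_1;W)=I(X;Y_1|W),$$

$$I(V_1;Y_1)-I(V_1;Y_2,T)=I(W,X;Y_1|Y_2,T).$$

In case (ii), the second identity uses $I(W,X;Y_2,T|Y_1)=0$, which holds because the channel is degraded and $Y_1$ determines $W$. Thus (2)–(3) reduce to the stated condition. ∎

**Proof of Theorem 3.** Fix $\epsilon>0$. By the definition of $\mathfrak C_0$ and Fano's inequality, there is a code of some length $n_0$, with independent uniform messages, such that

$$I(M_i;Y_i^{n_0})\ge n_0(\rho_i-\epsilon),\qquad I(M_i;M_{\bar i},Y_{\bar i}^{n_0})\le n_0\epsilon.$$

Regard $n_0$ channel uses as one use of a larger channel. Apply Theorem 1 to it, with $V_i=M_i$ and with the input generated by this code's encoder. Then $V_1$, $V_2$ and the state are mutually independent. By data processing,

$$I(V_i;T|V_{\bar i},Y_{\bar i}^{n_0})\le I(W^{n_0};T|V_{\bar i},Y_{\bar i}^{n_0}),$$

so $\Psi_i(L)\le n_0\epsilon+L$. Hence $n_0(R_1,R_2)$ satisfies (2)–(3) whenever $2R_i+R_{\bar i}\le\rho_i-2\epsilon$ for both $i$. Taking $V_2$ constant instead gives $(R_1,0)$ whenever $2R_1\le\rho_1-2\epsilon$, and symmetrically for $(0,R_2)$.

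If $n_0$ does not divide the block length, send a constant in the leftover positions. Conditioning on their states turns any rule into a rule for the other positions, so the guarantee on $\Delta$ is unaffected. Letting $\epsilon\to0$ and taking the closure proves the inclusions.

For sharpness, take $c=0$ in the example of Section III-B. Then $(b,b)\in\mathfrak C_0$, and (9) is (8) with $\rho_1=\rho_2=b$. ∎

## Appendix E

This appendix proves the two lemmas.

**Proof of Lemma 1.** The part of the sum outside $\mathcal G$ is nonnegative and has mean $\pi(\mathcal G^c)$. The part inside $\mathcal G$ has mean $1-\pi(\mathcal G^c)$. Two terms whose indices differ in both coordinates are uncorrelated. So the variance of the inside part is at most

$$\sum_{(v_1,v_2)\in\mathcal G}\pi(v_1,v_2)\left[\frac{\pi(v_1)}{q_1}+\frac{\pi(v_2)}{q_2}+\frac{\pi(v_1,v_2)}{q_1q_2}\right]\le3\eta.$$

The triangle and Cauchy–Schwarz inequalities give the bound. For a single hash, the variance is at most $\sum_{v\in\mathcal G}\pi(v)^2/q\le\eta$. ∎

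**Proof of Lemma 2.** We use the blowing-up lemma [14], [19] in the following form. Fix $\alpha>0$. If a set has measure at least $\alpha$ under a product law on $N$ coordinates, then its Hamming neighborhood of radius $N^{2/3}$ has measure $1-o(1)$, uniformly in the set and the law.

Suppose that, along a subsequence and for some choices of $J$, the probability in the lemma is at least $2\alpha>0$. Put

$$E_j=\{(\mathbf v,\mathbf z):\ P(\mathbf v|\mathbf z,j)>2^{-Nh}\}.$$

For each $\mathbf z$, at most $2^{Nh}$ sequences $\mathbf v$ have $(\mathbf v,\mathbf z)\in E_j$.

The event $\{p^N(E_J|\mathbf W)\ge\alpha\}$ has probability at least $\alpha$. Condition on it, and mark the resulting quantities with a tilde. Then $\tilde P\le P/\alpha$. The event depends only on $(\mathbf W,J)$, so the channel from $\mathbf W$ to $(\mathbf V,\mathbf Z)$ is unchanged.

By blowing up, $(\mathbf V,\mathbf Z)$ lies within distance $N^{2/3}$ of $E_J$ with $\tilde P$-probability $1-o(1)$. For each $(\mathbf z,j)$, this leaves at most $2^{Nh+o(N)}$ candidates for $\mathbf v$. Therefore $\tilde H(\mathbf V|\mathbf Z,J)\le Nh+o(N)$.

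Put $T_n=(J,W^{n-1},Z^{n-1},Z_{n+1}^N)$. Given $(T_n,W_n)$, the pair $(V_n,Z_n)$ has law $p(\cdot,\cdot|W_n)$. Also, $V^{n-1}$ is conditionally independent of $(V_n,Z_n)$ given $T_n$. It follows that

$$\sum_n\tilde H(V_n|Z_n,T_n)\le\tilde H(\mathbf V|\mathbf Z,J)\le Nh+o(N). \tag{17}$$

Next, $\tilde P\le P/\alpha$ gives

$$\tilde H(\mathbf W|\mathbf Z)\ge\tilde{\mathbb E}[-\log p^N(\mathbf W|\mathbf Z)]-\log(1/\alpha)=NH(W|Z)-o(N).$$

The last step holds because, under $P$, the quantity in brackets has mean $NH(W|Z)$ and standard deviation $O(\sqrt N)$. Since $\tilde H(J)\le NL$, the chain rule yields

$$\sum_n\tilde H(W_n|Z_n,T_n)=\tilde H(\mathbf W|\mathbf Z,J)\ge N\big(H(W|Z)-L\big)-o(N). \tag{18}$$

Let $\nu$ be an independent uniform index in $\{1,\dots,N\}$, and put $T=(\nu,T_\nu)$. The law of $W_\nu$ tends to $p(w)$, again because $\tilde P\le P/\alpha$. By the support lemma [20, Appendix C], we can reduce $T$ to $|\mathcal W|+2$ values. The reduction preserves the law of $W_\nu$, the channel from $W_\nu$ to $(V_\nu,Z_\nu)$, and the two conditional entropies averaged in (17) and (18).

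Take a convergent subsequence of the resulting joint laws. Its limit defines a test channel with $H(V|Z,T)\le h$ and $I(T;W|Z)\le L$. This contradicts the choice of $h$. ∎

## References

[1] K. G. Nagananda, C. R. Murthy, and S. Kishore, "Secure broadcasting with side-information," arXiv:1109.2766, 2011.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[3] S. Gel'fand and M. Pinsker, "Coding for channels with random parameters," *Probl. Contr. Inf. Theory*, vol. 9, no. 1, 1980.

[4] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," in *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

[5] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144, 2011.

[6] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

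[7] Z. Goldfeld, G. Kramer, and H. H. Permuter, "Broadcast channels with privacy leakage constraints," *IEEE Trans. Inf. Theory*, vol. 63, no. 8, 2017.

[8] Y. Chen and A. J. Han Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, 2008.

[9] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[10] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743, 2016.

[11] J. Black, P. Rogaway, and T. Shrimpton, "Encryption-scheme security in the presence of key-dependent messages," in *Proc. Selected Areas in Cryptography*, 2002.

[12] D. Hofheinz and D. Unruh, "Towards key-dependent message security in the standard model," in *Proc. EUROCRYPT*, 2008.

[13] B. Santoso and Y. Oohama, "Information theoretic security for broadcasting of two encrypted sources under side-channel attacks," arXiv:1901.05940, 2019.

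[14] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. verw. Gebiete*, vol. 34, 1976.

[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[16] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. verw. Gebiete*, vol. 44, 1978.

[17] M. Bellare, S. Tessaro, and A. Vardy, "Semantic security for the wiretap channel," in *Proc. CRYPTO*, 2012.

[18] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
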